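# Prototype-based classifiers in lifelong training: Collapse of LVQ1 and the role of weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Learning Vector Quantization (LVQ1) in fixed dimension when training at a constant step size, at most 1/2, never ends. Independent examples come from two classes whose weights and densities may drift. We assume weights bounded away from zero, uniform overlap on a fixed ball, and uniformly bounded moments. Without weight decay, we prove that the second smallest prototype norm diverges almost surely. With two prototypes, the class-balanced error tends to 1/2 in probability. With any number of prototypes and constant or periodic class weights, it tends to 1/2 apart from $O(\log\mu)$ of the first $\mu$ steps. For constant weights we find the exact exponent of the divergence. In contrast, for two prototypes and two fixed Gaussian clusters with orthogonal centers, arbitrarily weak weight decay gives stability and exponential forgetting under any such drift of the class weights. For sufficiently separated clusters, the long-run error is then exponentially small in the signal-to-noise ratio, uniformly in the dimension.

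**Keywords:** LVQ, concept drift, weight decay, lifelong learning

## 1 Introduction

A system that must follow a drifting concept cannot let its learning rate vanish. It will therefore meet every rare sequence of examples sooner or later, and its lifelong performance depends on whether it recovers from them.

For Kohonen's LVQ1 algorithm [1], the typical behavior is well understood in a model with two Gaussian clusters. Biehl, Ghosh and Hammer [2] derived ordinary differential equations (ODE) in the limit of infinite input dimension $N$. They found that LVQ1 performs close to optimally, while the related LVQ+/− scheme diverges. Biehl, Abadi, Göpfert and Hammer [3] added time-dependent class weights and weight decay; see also [4]. They observed that plain LVQ1 follows the class bias and that weight decay does not improve the tracking. For diffusing cluster centers, weight decay can be beneficial [5]. All these studies send $N$ to infinity first, at a fixed number of examples per dimension.

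Less is known in finite dimension. Baras and LaVigna [6] proved convergence of LVQ for decreasing learning rates and suitable initial conditions. Bouton and Pagès [7] proved uniform ergodicity of *unsupervised* vector quantization at constant rate, under a convexity assumption on the support of the data. That algorithm has no repulsive updates. In deep networks, a loss of performance under continual training, and its mitigation by weight decay, have been observed empirically [8].

Here we ask whether LVQ1 keeps working if the dimension is fixed and the stream never ends. On overlapping classes it does not. Only the winner is updated, so a distant prototype can move only when the innermost one has come almost as far out. Such an encounter can reduce the second smallest norm by an additive amount, but can increase it by a constant factor. This *ratchet* eventually leaves one prototype to win almost all inputs. Theorem 1 makes this precise for two-class streams with uniform overlap and bounded moments, in which neither class fades out.

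Theorem 2 shows that, in the two-prototype Gaussian model of [3], arbitrarily weak weight decay removes the instability. For well separated clusters, it turns chance performance into an exponentially small error. Both theorems concern the limit of long times, and they are compatible with the learning curves of [2–4].

## 2 Models and Methods

We first define the algorithm and the admissible streams. We then collect five facts about prototypes far from the data.

### 2.1 Learning Vector Quantization

**The LVQ1 algorithm with weight decay.** There are $K\ge2$ prototypes in $\mathbb R^N$. Each carries a class $\pm1$, and both classes occur. An input is assigned to the class $S$ of the closest prototype, the *winner*, with a fixed rule for ties. Put
$$h=\eta/N>0,\qquad g=\gamma/N\ge0,\qquad\text{and assume throughout that } h+g\le 1/2 .$$
Given an example $(\xi,\sigma)$, the winner $w$ becomes
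$$w'=(1-g)\,w+h\psi\,(\xi-w),\qquad \psi=S\sigma, \tag{1}$$
and all other prototypes are multiplied by $1-g$. The initial state is arbitrary. A superscript $\mu$ denotes the time step.

We write $m$ for the smallest and $M$ for the second smallest prototype norm. If $K=2$, the prototypes are $w_+$ and $w_-$, and $M$ is the larger norm.

**The data.** At each time we draw a label $\sigma^\mu$, with probabilities $p^\mu_\pm$, and a pair of vectors $(\xi^\mu_+,\xi^\mu_-)$. All labels and pairs are independent. The presented input is $\xi^\mu=\xi^\mu_{\sigma^\mu}$. The laws may depend on $\mu$ in any way, subject to:

- **(A1)** $p^\mu_\pm\ge q$ for some $q>0$.
- **(A2)** $\sup_\mu \mathbb E|\xi^\mu_\pm|^r<\infty$ for every $r>0$.
- **(A3)** On a fixed ball $\mathcal U$, the laws of all $\xi^\mu_\pm$ dominate a fixed positive multiple of Lebesgue measure.

This covers both virtual and real drift. One statement also uses:

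- **(B)** For some class $\sigma^*$, the sums $\sum_{\nu=\mu+1}^{\mu+n}(p^\nu_{\sigma^*}-1/2)$ are bounded below, uniformly in $\mu$ and $n$.

Eventually constant and periodic weights satisfy (B).

The *Gaussian model* of [3] has $K=2$ and
$$\xi^\mu_\sigma=\lambda B_\sigma+\sqrt{v_\sigma}\,Z^\mu , \tag{2}$$
with fixed orthonormal $B_\pm$, constants $\lambda,v_\pm>0$, and standard normal $Z^\mu$. It satisfies (A2) and (A3).

**Performance measures.** Let $\epsilon^\sigma$ be the probability of misclassifying a fresh input of class $\sigma$. Following [3], put
$$\epsilon_{ref}=(\epsilon^++\epsilon^-)/2,\qquad \epsilon_{track}=p_+\epsilon^++p_-\epsilon^- .$$
We call a state *collapsed* if $m<M/2$. The smallest prototype then wins every input with $|\xi|\le M/4$, so (A2) gives $|\epsilon_{ref}-1/2|\le C/M$.

Here and below, $c$ and $C$ are positive constants that may change from line to line. All estimates are uniform in the starting time, which we often relabel as $0$.

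### 2.2 The dynamics of distant prototypes

**(I) A single update.** Let $P$ be an orthogonal projection whose range contains the current prototypes, and define
$$\|\xi\|_P=\max\big(|P\xi|,\,|\xi|/\sqrt N\big)\le|\xi| .$$
Put $C_0=4(1+\eta)$. If $\|\xi\|_P\le X$, the winner satisfies
$$|w|\le m+2X,\qquad |w'|\le(1-g)\,e^{C_0h}\max(|w|,X). \tag{3}$$
If moreover $|w|\ge C_0X$, then
$$\big|\log|w'|-\log|w|-\log(1-g-h\psi)\big|\le C_0hX/|w| . \tag{4}$$

*Proof.* The winner is also closest to $P\xi$, which gives the first inequality. With $\kappa=1-g-h\psi\ge1/2$,
$$\big||w'|^2-\kappa^2|w|^2\big|\le2\kappa h|w|X+h\eta X^2 .$$
Hence $|w'|\le(\kappa+h+h\eta)\max(|w|,X)$, which proves (3). If $|w|\ge C_0X$, then $|w'|^2/(\kappa|w|)^2$ differs from $1$ by at most $C_0hX/|w|\le1/2$. Taking logarithms gives (4). ∎

**(II) Runs of errors.** Let $\gamma=0$ and $R\ge2$. There are constants $C,n_0,c_0$, independent of $R$, such that:

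- (i) From any state, $m>R$ is reached within $C\log R$ steps with probability at least $R^{-C}$.
- (ii) If $m\ge R/8$, it is reached within $n_0$ steps with probability at least $c_0$.

*Proof.* Fix $K+1$ disjoint open balls of radius $2d$ inside $\mathcal U$. One of them, with center $x$, contains no prototype. By (A1) and (A3), each example has conditional probability at least $c$ of lying within distance $d$ of $x$ and being misclassified. During a run of such examples,
$$|w'-x|\ge(1+h)|w-x|-hd\ge(1+h/2)|w-x| .$$
The initial distances from $x$ are at least $c\max(m,1)$. While $m\le R$, the winner's distance is at most $CR$. So each prototype wins at most $C+C\log_+(R/\max(m^0,1))$ times before $m$ exceeds $R$. ∎

**(III) The ratchet.** Let $\gamma=0$ and $|\xi|\le X$. Then $M$ decreases by at most $2X$, and it can decrease only if $m\ge M-2X$.

*Proof.* The new value of $M$ is at least the smallest norm among the $K-1$ prototypes that do not move. If the winner has norm $m$, this is $M$. Otherwise it is $m$, and $M\le|w|\le m+2X$ by (3). ∎

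**(IV) The gap between two prototypes.** Let $K=2$ and $\gamma\ge0$. Put $D=\log|w_-|-\log|w_+|$ and
$$h'=\frac h{1-g},\qquad\beta=\operatorname{artanh}h',\qquad\theta=-\tfrac12\log(1-h'^2).$$
Then $\beta\ge h$, $\ 0<\theta\le4h^2$, and $\beta-\theta=\log(1+h')\ge h/2$.

For $A,t>0$ there is a constant $C'=C'(A,t,\eta,\gamma)$ with the following property. Consider $n\le t/h$ steps with $\|\xi^\mu\|_P\le X$, and suppose that $\chi:=C'X/M^0\le1$. Then
$$\log(M^n/M^0)\le-gn+C_0h\cdot\#\{0\le\mu<n:\ |D^\mu|\le C_0h+\chi\}. \tag{5}$$
Moreover, depending only on the initial state, either $|D^\mu|>A$ for all $\mu\le n$, or at every step
$$|D^\mu-D^{\mu-1}-\beta\sigma^\mu-\theta S^\mu|\le h\chi,\qquad S^\mu D^{\mu-1}\ge-\chi . \tag{6}$$

*Proof.* Let $\Gamma=(C_0+2\gamma/\eta)t$. By (3), every prototype stays below $e^\Gamma\max(|w^0|,X)$ in norm. By (4), one that starts above $C_0e^\Gamma X$ keeps its norm within a factor $e^{\pm\Gamma}$. For large $C'$, the first alternative therefore holds if $|D^0|>A+2\Gamma$. Otherwise both norms stay above $e^{-A-3\Gamma}M^0$. Then (6) follows from (3), (4) and the identity
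$$-S\log(1-h'S\sigma)=\beta\sigma+\theta S .$$

In both cases, (3) shows that a step multiplies $M$ by at most $(1-g)e^{C_0h}$. The factor is at most $1-g$ unless $e^{C_0h}(m+2X)>M$. For large $C'$, this inequality implies $|D|\le C_0h+\chi$, which proves (5). ∎

**(V) No drift can hold the gap near zero.** Let $K=2$, $A>0$ and $n\ge1$. There is a constant $C_*=C_*(A,n,\eta,\gamma)$ with the following property. Condition on the vectors $\xi^\mu_\pm$, $\mu\le n$, and suppose that their largest norm $\Xi$ is at most $hM^0/C_*$. Then
$$\mathbb P(|D^\mu|\le a)\le\frac{1+4a/h}{\sqrt{2q\mu}}\qquad(1\le\mu\le n,\ \ 0<a\le A). \tag{7}$$

The proof adapts Erdős's antichain argument [9], with a Bernoulli decomposition as in [10]. It uses Sperner's theorem: an antichain in $\{\pm1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt{k+1}$ elements.

*Proof.* Choose $C_*$ so that (IV) applies with $t=n$, $X=\Xi$ and $\chi\le h/(8n)$. We may assume (6).

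Compare two distinct label sequences $\sigma\le\tilde\sigma$ of length $\mu$. Their trajectories agree until the first differing label. Apart from the errors in (6), that label makes $\tilde D-D\ge2(\beta-\theta)\ge h$. Later labels cannot reduce this difference. The $\theta$-terms reduce it only if $\tilde S=-1$ and $S=+1$, which requires $\tilde D-D\le2\chi\le h/4$. The errors total at most $h/4$. By induction, $\tilde D^\mu-D^\mu\ge3h/4$.

Thus the label sequences that place $D^\mu$ in a given interval of length $h/2$ form an antichain. By (A1), each label can be generated by a fair coin with probability $2q$, and by some other coin otherwise. Let $F$ be the number of fair coins. Conditioning on their positions and on the other labels, we bound the probability of an antichain by
$$\mathbb E(F+1)^{-1/2}\le\big(\mathbb E(F+1)^{-1}\big)^{1/2}\le(2q\mu)^{-1/2}.$$
Finally, $[-a,a]$ is covered by at most $1+4a/h$ such intervals. ∎

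## 3 Results and Discussion

### 3.1 Training without weight decay

**Theorem 1.** *Let $\gamma=0$ and $0<h\le1/2$, and assume (A1)–(A3).*

*(a) There is $c>0$ such that, almost surely, $M^\mu\ge\mu^c$ for all large $\mu$.*

*(b) If $K=2$, the state is collapsed with probability tending to one, and $\epsilon_{ref}\to1/2$ in probability.*

*(c) For any $K$, if (B) holds, then almost surely only $O(\log\mu)$ of the first $\mu$ states are not collapsed. Along the remaining times, $\epsilon_{ref}\to1/2$.*

*(d) For any $K$, suppose that the class weights are constant, with maximum $p$. Let $s$ be the positive solution of*
$$f(s):=p(1-h)^s+(1-p)(1+h)^s=1 .$$
*Then $M^\mu=\mu^{1/s+o(1)}$ almost surely.*

The function $f$ is strictly convex and unbounded, with $f(0)=1$ and $f(1)\le1$. Hence $s$ exists, is unique, and satisfies $s\ge1$. For balanced classes $s=1$, whatever the learning rate. The number $s$ is Kesten's tail index [11] for the random affine recursion of a prototype that wins every example. The same kind of index arises for stochastic gradient descent [12].

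**Proof of (a).** Write $R=2^j$. Let $\tau_j$ be the first time at which $M\ge R$; it is finite by (II). Let $H_j$ count the times in $[\tau_j,\tau_{j+1})$ at which $m\ge R/4$. Applying (II)(ii) at every $n_0$-th such time gives, conditionally on the past at $\tau_j$,
$$\mathbb P(H_j>kn_0)\le(1-c_0)^k . \tag{8}$$

Repeated use of (II)(i) shows that $\tau_{j+1}-\tau_j\le R^C$ with probability $1-O(1/R)$. By (A2), all inputs in these $R^C$ steps have norm at most $\sqrt R$, again with probability $1-O(1/R)$.

Suppose that both events occur and that $M$ falls below $R/2$ before $\tau_{j+1}$. By (III), this takes at least $\sqrt R/4$ steps from states with $m\ge R/2-2\sqrt R\ge R/4$. By (8), that has probability $O(1/R)$.

The Borel–Cantelli lemma now shows that, almost surely, for all large $j$,
$$\tau_{j+1}-\tau_j\le R^C,\qquad M^\mu\ge R/2\ \text{ and }\ |\xi^{\mu+1}|\le\sqrt R\quad\text{for }\tau_j\le\mu<\tau_{j+1}. \tag{9}$$
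This proves (a).

**Proof of (b).** Fix $n$ and apply (V) from time $\mu-n$, with $a=A=\log2$. By (a) and (A2), its hypothesis holds with probability tending to one. Therefore
$$\limsup_{\mu\to\infty}\mathbb P(m^\mu\ge M^\mu/2)\le C/\sqrt n .$$
Let $n\to\infty$, and recall that $|\epsilon_{ref}-1/2|\le C/M$ in collapsed states.

**Long waiting times.** Let $r=1$ under (B). For constant weights, let $\sigma^*$ have weight $p$ and allow also any $r\in[1,s)$. We claim that
$$\liminf_{J\to\infty}J^{-1}\log_2\tau_J\ge r\qquad\text{almost surely.} \tag{10}$$

First, for large $j$, all norms at time $\tau_j$ lie in $[R/2,2R]$. Indeed, by (3) and (9), all updates up to $\tau_j$, apart from a fixed finite number, produce norms of at most $3R/2+O(\sqrt R)$. The winner of step $\tau_j$ reaches norm $R$, so just before that step $m\ge2R/3-O(\sqrt R)$.

Start from such a state and fix a small $\delta>0$. With probability at least $c^{n_1}$, the next $n_1$ examples lie in $\mathcal U$ and have label $\sigma^*$. During this run, winners have norm at most $2R+O(1)$. Prototypes of the other class grow by a factor $1+h+O(1/R)$ when they win, so they win only a bounded number of times. The first prototype of class $\sigma^*$ to win shrinks by a factor $1-h+O(1/R)$, and then wins the rest of the run. For a suitable $n_1$ and large $R$, its norm ends below $\delta R$, while all other norms lie in $[R/2,4R)$.

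Let $\tilde w$ be obtained by applying every subsequent example to this prototype. As long as $|\tilde w|<R/4$ and the inputs have norm at most $R/8$, this is the true evolution and $M$ does not change. Put $\bar\psi^\mu=2p^\mu_{\sigma^*}-1$. Given the past,
$$\mathbb E|\tilde w^\mu|\le(1-h\bar\psi^\mu)|\tilde w^{\mu-1}|+C .$$
By (B), the numbers
$$\omega_\mu=\sup_{n\ge0}\prod_{\nu=\mu+1}^{\mu+n}(1-h\bar\psi^\nu)$$
lie in $[1,C]$. They satisfy $\omega_\mu(1-h\bar\psi^\mu)\le\omega_{\mu-1}$. So $\omega_\mu|\tilde w^\mu|^r-C\mu$ is a supermartingale for $r=1$.

The same holds for constant weights and $1\le r<s$. In that case $\omega_\mu=1$ and $f(r)<1$, and Minkowski's inequality gives
$$\mathbb E|\tilde w^\mu|^r\le\big(f(r)^{1/r}|\tilde w^{\mu-1}|+C\big)^r\le|\tilde w^{\mu-1}|^r+C .$$

By the maximal inequality, $|\tilde w|$ reaches $R/4$ within $n$ steps with probability at most $C(\delta^r+n/R^r)$. Take $\delta$ small and $n=\lceil cR^r\rceil$ with $c$ small. By (A2), an input above $R/8$ occurs in these steps with probability $o(1)$. Hence $\tau_{j+2}-\tau_j\ge cR^r$ with probability bounded away from zero.

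Let $F_j$ be the event that the norms at $\tau_j$ lie in $[R/2,2R]$ and yet $\tau_{j+2}-\tau_j<cR^r$. It is decided by time $\tau_{j+2}$, and its conditional probability at time $\tau_j$ is at most $1-c$. For any $\delta'>0$, the probability that $F_j$ occurs for all even $j\in[(1-\delta')J,J-2]$ is therefore summable in $J$. This proves (10).

**Proof of (c).** By (9), for large $j$ every non-collapsed state in $[\tau_j,\tau_{j+1})$ is counted by $H_j$. By (8), the $H_j$ are stochastically dominated by i.i.d. variables with finite mean. Thus $\sum_{j\le J}H_j=O(J)$ almost surely. By (10), $\tau_J\le\mu$ implies $J=O(\log\mu)$. The statement about $\epsilon_{ref}$ follows from (a).

**Proof of (d).** The upper bound on $M^\mu$ follows from (10). For the lower bound, fix a small $\delta>0$. We show that from any state, $M$ leaves $[R/2,2R)$ within $C\log R$ steps with probability at least $R^{-s-C\delta}$.

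By (II)(i), we first reach $m>R^\delta$ with probability at least $R^{-C\delta}$. We may assume that $M\ge R/2$ at this point. By (II)(ii), it then suffices to reach $m\ge R/4$.

With probability $1-o(1)$, independently of the labels, all vectors $\xi^\mu_\pm$ in the next $C\log R$ steps have norm at most $R^{\delta/4}$. Until $m\ge R/4$, only the smallest prototype then moves. By (4), while $m\ge R^{\delta/2}/2$, the change in $\log m$ equals the random walk
$$W=\sum\log(1-h\psi^\nu)$$
up to a total error $o(1)$. So it is enough that $W$ exceeds $\log R$ within $C\log R$ steps, without first falling below $-\frac\delta2\log R$.

This event is least likely when the prototype belongs to the class of weight $p$. Reweight each step by the factor $(1-h\psi)^s$, which has mean one. The new walk has drift $f'(s)>0$, so the event has probability $1-o(1)$ for it. Stopping at the crossing and undoing the reweighting gives probability at least $cR^{-s}$.

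Now repeat these trials and apply the Borel–Cantelli lemma. By (9), the exit from $[R/2,2R)$ is eventually upward. Hence $\tau_{j+1}-\tau_j\le R^{s+C\delta}$ for all large $j$. Together with (9), this proves (d). ∎

### 3.2 Training with weight decay

**Theorem 2.** *Consider the Gaussian model (2) with $\gamma>0$, $N\ge\max(2,2\eta+2\gamma)$, and any class weights satisfying (A1). Put $v=\max(v_+,v_-)/\lambda^2$.*

*(a) For some $r>0$, $\ \sup_\mu\mathbb E(M^\mu)^r<\infty$. For any two initial states, the total variation distance between the laws of the prototypes at time $\mu$ decays exponentially in $\mu$.*

*(b) There are $v_0,c>0$, depending only on $\eta,\gamma,q$, such that for $v\le v_0$*
$$\limsup_{\mu\to\infty}\ \mathbb P\big(\max(\epsilon^+,\epsilon^-)>e^{-c/v}\big)\le e^{-cN/v}.$$

We identify a region of good classifiers. Leaving it has probability about $e^{-cN/v}$, while returning to it has probability at least $e^{-CN}$. For small $v$, the return dominates.

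By scaling we take $\lambda=1$. Except in the proof of (a), constants depend on $\eta,\gamma,q$ and an upper bound for $v$, but not on $N$.

**Step 1: A moment bound.** Apply (V) with $A=C_0+1$ and $a=(C_0+1)h$. On the event $\Xi\le hM^0/C_*$, the count in (5) has conditional mean at most $C\sqrt n$, where $C$ does not depend on $n$. Fix $n$ with $2C_0\eta C\sqrt n\le\gamma n/2$, and put $r=1/(C_0n)$. Since $e^x\le1+2x$ on $[0,1]$, on this event
$$\mathbb E\big[(M^n/M^0)^r\mid\xi^1_\pm,\dots,\xi^n_\pm\big]\le e^{-rgn}\big(1+2rC_0hC\sqrt n\big)\le e^{-rgn/2}.$$
On its complement, (3) gives $M^n\le CN\Xi$, and $\mathbb E\,\Xi\le C\sqrt N$. Iterating, and using (3) for an incomplete last block, we obtain
$$\mathbb E(M^\mu)^r\le Ce^{-c\mu/N}(M^0)^r+CN^3 .$$
This is the moment bound in (a). For a suitable $c_1>0$, the function $V=c_1N^{-3/2}M^{r/2}$ therefore satisfies
$$\big(\mathbb E(V^T)^2\big)^{1/2}\le V^0/2+1\qquad\text{for all }T\ge CN. \tag{11}$$

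We use (11) as in Hairer and Mattingly's proof of Harris' theorem [13]. Let $\mathcal B$ be a set of states. Suppose that from every state in $\mathcal B$ with $V\le4$, the process is outside $\mathcal B$ at time $T$ with probability at least $\rho$. Then $L=\mathbf 1_{\mathcal B}\,(1+\rho V/2)$ satisfies
$$\mathbb EL^T\le(1-\rho/8)L^0\qquad\text{from every state in }\mathcal B. \tag{12}$$
Indeed, $\mathbb EL^T\le1-\rho/2+\rho V^0/4$ if $V^0\le4$, and $\mathbb EL^T\le1+\rho/2+\rho V^0/4$ if $V^0>4$.

**Step 2: The noise.** At each step, let $P$ be a projection of rank $\min(4,N)$, determined by the current state, whose range contains $w_\pm$ and $B_\pm$. By rotation invariance, the variables $G^\mu=\|Z^\mu\|_P^2$ are i.i.d. and independent of the whole label sequence. Also
$$\mathbb Ee^{G/4}\le\mathbb Ee^{|PZ|^2/4}+\mathbb Ee^{|Z|^2/(4N)}\le4+\sqrt2\le6 .$$
The noise $z=\xi-B_\sigma$ satisfies $\|z\|_P^2\le vG$.

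For $y$ in the range of $P$, any vector $b$, and $0\le\kappa\le1-g$,
$$|\kappa y+hb|^2\le(1-g)|y|^2+Cg\|b\|_P^2 . \tag{13}$$
This follows from $2h|y\cdot b|\le g|y|^2+(h^2/g)\|b\|_P^2$ and $h^2|b|^2\le h\eta\|b\|_P^2$.

**Step 3: A region that is hard to leave.** Put $a_*=\eta/(\eta+\gamma)$ and $\zeta=a_*^2/30$. Let $\mathcal G(d)$ consist of the states that can be written as
$$w_\sigma=a_\sigma B_\sigma+y_\sigma,\qquad a_\pm\in[0,1],\qquad a_++a_-\ge a_*,\qquad Y:=|y_+|^2+|y_-|^2\le d^2 .$$
In $\mathcal G(\zeta)$ we have
$$|B_\sigma-w_{-\sigma}|-|B_\sigma-w_\sigma|\ge\sqrt{1+a_{-\sigma}^2}-1+a_\sigma-2\zeta\ge\frac{a_+^2+a_-^2}{3}-2\zeta\ge3\zeta .$$
So every example with $|Pz|\le\zeta$ is classified correctly, and
$$\epsilon^\pm\le6e^{-\zeta^2/(4v)}\qquad\text{in }\mathcal G(\zeta). \tag{14}$$

Start in $\mathcal G(\zeta/2)$. When the label is $\sigma$, update $a_\sigma\to(1-g-h)a_\sigma+h$ and $a_{-\sigma}\to(1-g)a_{-\sigma}$, regardless of the winner. This preserves the constraints on $a_\pm$ and defines $y_\pm$ at all times. Let $\tau$ be the first time at which $Y>\zeta^2$.

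A correctly classified example gives $y_\sigma\to(1-g-h)y_\sigma+hz$ and $y_{-\sigma}\to(1-g)y_{-\sigma}$. While $Y\le\zeta^2$, an error requires $\|z\|_P>\zeta$. It changes each $y$ into $(1-g)y+hb$, where $\|b\|_P\le3+\|z\|_P\le C\|z\|_P$. Thus (13) yields
$$Y^{\mu+1}\le(1-g)Y^\mu+C_1gv\,G^{\mu+1}\qquad(\mu<\tau).$$

Put $\Lambda=1/(4C_1gv)$ and $\phi_\mu=\mathbb E[e^{\Lambda Y^\mu};\ \tau\ge\mu]$. Jensen's inequality gives $\phi_{\mu+1}\le6\phi_\mu^{1-g}$. For small $v$, therefore,
$$\log\phi_\mu\le(1-g)^\mu\frac{\Lambda\zeta^2}4+\frac{\log6}g\le\Lambda\zeta^2\Big(\frac{(1-g)^\mu}4+\frac1{16}\Big).$$
By Markov's inequality, $\mathbb P(\tau=\mu)\le e^{-\Lambda\zeta^2/2}$. For $\mu\ge2/g$ we also get $\mathbb P(Y^\mu>\zeta^2/4,\ \tau\ge\mu)\le e^{-\Lambda\zeta^2/8}$. Hence
$$\mathbb P\big(\text{state at time }\mu\notin\mathcal G(\zeta/2)\big)\le(\mu+1)e^{-cN/v}\qquad(\mu\ge2/g). \tag{15}$$

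**Step 4: Entering the region from a bounded set.** Let $R,\delta>0$. We claim that there are $\delta_2>0$ and integers $k,k'$, independent of $N$, with the following property. Start from $M\le R$. Present $kN$ examples of class $-$ and then $k'N$ examples of class $+$, all with $\|z\|_P\le\delta_2$. Then
$$|w_+-a_*B_+|\le\delta,\qquad|w_-|\le\delta . \tag{16}$$

Let $\delta_1=\min(\delta/2,a_*/20)$, and take $\delta_2\le\delta_1$ sufficiently small. By (3), the norms stay bounded during any $O(N)$ such steps.

In a run of class $\sigma$, the prototype $w_\sigma$ is never repelled. Write it as $aB_\sigma+y$, with $a=0$ at the start of the run. Let $a\to(1-g-h)a+h$ when it wins, and $a\to(1-g)a$ otherwise. Then $a\in[0,1]$. By (13), $|y|\le\delta_1$ after $O(N)$ steps and for the rest of the run.

Put $x_\pm=w_\pm\cdot B_+$. After the first run, $x_-\le\delta_1$. This persists in the second run, because repulsion decreases $x_-$. In that run, $u=x_+-x_-$ obeys
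$$u'=(1-g)u+h(1+z\cdot B_+-x_S)\ge(1-g)u+h\big(\tfrac12-\max(u,0)\big).$$
The last expression is increasing in $u$ and has the attracting fixed point $a_*/2$. So $u\ge a_*/4$ after $O(N)$ steps. Once also $|y|\le\delta_1$,
$$|w_--B_+|-|w_+-B_+|\ge u-2\delta_1>2\delta_2 ,$$
so $w_+$ wins every further example. Another $O(N)$ steps give $|w_-|\le\delta$ and $|a-a_*|\le\delta/2$. This proves (16).

**Proof of (a).** Here constants may depend on $N$ and $v_\pm$. Choose $R$ so that $V\le8$ implies $M\le R$, and put $\delta=h\zeta/8$. The run of Step 4 has probability bounded below.

Follow it by an example of class $+$ and one of class $-$, with noise vectors $z,z'$ of norm at most $\zeta/2$. The state stays in $\mathcal G(\zeta)$, so both are classified correctly. The result is
$$w_+=(1-g)(a_*B_++hz)+e_+,\qquad w_-=hB_-+hz'+e_- ,$$
where $|e_\pm|\le\delta$ and the $e_\pm$ do not depend on $z,z'$. So the law of the state dominates a fixed multiple of Lebesgue measure on a fixed product of two balls of radius $\delta$.

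For sufficiently large $T$, two copies whose mean value of $V$ is at most $4$ can therefore be coupled to agree at time $T$ with some probability $\rho>0$. Once they agree, we give them the same examples. Apply (12) to the pair, with this mean value in place of $V$ and with $\mathcal B$ the set where the copies differ. The probability that they still differ decays exponentially, which proves (a).

**Step 5: Returning to a bounded set.** There is $R$, independent of $N$, such that from $V\le4$ the set $\{M\le R\}$ is reached within $CN\log N$ steps with probability at least $e^{-CN}$.

Since $V\le4$ means $M\le CN^{3/r}$, we may assume that $N$ is large. Consider $N$ steps from $M^0=M\ge R$. The event that $1+\sqrt{vG^\mu}\le\sqrt M$ throughout is independent of the labels. For large $R$, its probability is at least
$$(1-6e^{-cM})^N\ge e^{-N/\sqrt M}.$$
On this event apply (IV) with $X=\sqrt M$, $t=\eta$ and $A=C_0+1$. Either the count in (5) is zero, or
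$$|D^\mu-D^0-\beta\Sigma^\mu|\le\eta(4h+\chi),\qquad\Sigma^\mu=\sigma^1+\dots+\sigma^\mu .$$
At the counted times, $\Sigma^\mu$ then lies in an interval $I$ determined by the initial state. Its length is at most $\ell=\lceil C(1+N/\sqrt M)\rceil$.

Let $J=\lceil4C_0\eta/\gamma\rceil$. For large $N$ and $R$ we have $J\ell\le N/J$. Condition on all labels after the first $J\ell$. Consider $J$ choices of the first $J\ell$ labels, containing $\ell,2\ell,\dots,J\ell$ plus signs. They shift the later sums by multiples of $2\ell$. So at each later time, at most one choice puts $\Sigma^\mu$ in $I$.

For one of these choices the count is therefore at most $J\ell+N/J\le2N/J$, and (5) gives $M^N\le e^{-\gamma/2}M$. This contraction has probability at least
$$q^{J\ell}e^{-N/\sqrt M}\ge\exp\big(-C(1+N/\sqrt M)\big).$$
Apply this successively at the levels $Re^{i\gamma/2}$, $i\le C\log N$, skipping any level already passed. The exponents sum to $O(N)$.

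**Proof of (b).** Take $R$ from Step 5, and $\delta=\zeta/4$ in Step 4, so that (16) implies membership of $\mathcal G(\zeta/2)$. We have $\mathbb P(G\le12)\ge1/2$. If $12v\le\delta_2^2$, the run of Step 4 thus has probability at least $(q/2)^{(k+k')N}$.

Let $\mathcal B$ be the complement of $\mathcal G(\zeta/2)$, and let $T=\lceil CN\log N\rceil$ with $C$ large. For small $v$, Steps 4 and 5 and the bound (15) show that (12) holds with $\rho=e^{-CN}$.

Outside $\mathcal B$, the function $V$ is bounded by a constant. From such a state, (11), (15) and the Cauchy–Schwarz inequality give $\mathbb EL^T\le e^{-cN/v}$ for small $v$. Hence, for every $\mu$,
$$\mathbb EL^{\mu+T}\le(1-\rho/8)\,\mathbb EL^\mu+e^{-cN/v}.$$
It follows that
$$\limsup_{\mu\to\infty}\mathbb P(\text{state at time }\mu\in\mathcal B)\le8e^{CN-cN/v}.$$
For sufficiently small $v_0$, this and (14) prove (b). ∎

### 3.3 Example drift scenarios

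**Linear increase and sudden change of the bias.** These two scenarios of [3] satisfy (A1) and (B) if $p_{max}<1$ and the final weights are kept afterwards. Without weight decay, Theorem 1(c) applies: the system is collapsed at all but logarithmically many steps.

**Periodic time dependence.** For the cosine modulation of [3] around $p_+=1/2$, plain LVQ1 also loses its ability to track:
$$\frac1\mu\sum_{\nu\le\mu}\epsilon_{track}^\nu\to\frac12\qquad\text{almost surely.}$$
Indeed, by (9), a late step from a collapsed state cannot change which prototype is smallest. By Theorem 1(c), the first $\mu$ steps thus consist of $O(\log\mu)$ exceptional steps and $O(\log\mu)$ collapsed stretches, each with a fixed smallest prototype. If that prototype has class $S$, then $\epsilon_{track}=p_{-S}+O(1/M)$. The sum of $p_{-S}-1/2$ over any stretch is bounded, and the claim follows.

**Strictly alternating labels.** Assumption (A1) cannot be dropped from Theorem 2. Suppose that $(1-g)(1-g+h)>1$, which holds for $\gamma<\eta/2$ and large $N$. Start from $|w_+|=R$ and $|w_-|=R\sqrt{1+h'}$, and present the labels $-,+,-,+,\dots$

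Up to the errors in (4), the prototypes win in turn, every example is misclassified, and both norms grow geometrically. Along this path the errors total $O(\sum_\mu|\xi^\mu|/M^\mu)$. For large $R$, this is arbitrarily small with probability close to one. By (3) and induction, the pattern then continues forever, despite the weight decay.

## 4 Summary and Outlook

Under (A1)–(A3), LVQ1 at a constant step size up to 1/2 eventually keeps at most one prototype near the data. Its class-balanced error falls to chance level for two prototypes under any such drift, and for any number of prototypes under (B), in the senses of Theorem 1. In the two-prototype Gaussian model, arbitrarily weak weight decay prevents the divergence. For well separated clusters, it also keeps the long-run error small in every dimension.

Without weight decay, the order of the limits $N\to\infty$ and $\mu\to\infty$ therefore matters whenever the ODE predict a reference error below 1/2. The ratchet works through jumps of relative size $\eta/N$, which vanish in the ODE. Our proof starts it with a very unlikely run of errors, and we do not expect the collapse to be visible on the time scales simulated in [3].

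We have not determined the onset time, or its dependence on the step size and the overlap. We have also not computed $v_0$, so Theorem 2(b) is not claimed for the variances used in [3]; Theorems 1 and 2(a) do cover them. The effect of weak weight decay on systems with more than two prototypes remains open.
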